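\documentclass[preprint,number,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mE}{{\mathcal E}}
\newcommand{\mI}{{\mathcal I}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mL}{{\mathcal L}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\DeclareMathOperator{\load}{load}

\begin{document}

\begin{frontmatter}

\title{A Half-Capacity Threshold for Signal Control of FIFO Road Networks with Time-Varying Origin-Destination Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study signal control under time-varying origin-destination demand in a point-queue network where cars follow routes, cannot overtake, and begin their trips on the same roads that carry through traffic. We prove that the fraction of capacity which signal control can guarantee over all such networks is one half. For every $\rho>1/2$ there are a square grid and a demand, fixed in advance and of load at most $\rho$ at every instant, for which with high probability the number of cars grows linearly under every sequence of signal settings. This includes settings chosen centrally with knowledge of the future. Conversely, let $\rho<1/2$ and take any network whose in-roads can be held at red individually. A randomized, coordinated policy that observes only queue lengths is then stable for every demand fixed in advance with load at most $\rho$ and with bounded arrivals that are independent over time.
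\end{abstract}

\end{frontmatter}

\section{Introduction}

The origins and destinations of urban trips change over the day, and this is the main reason for making traffic signals adaptive. It is natural to expect that if the current demand is always within the capacity of every junction, then a good enough controller can keep the queues bounded. This paper determines how far that expectation is justified.

Its strongest support comes from BackPressure, or max-pressure, control. This was introduced for packet networks in \cite{TE92} and brought to road traffic in \cite{Wong12,Var13}. Le, Kov\'acs, Walton, Vu, Andrew and Hoogendoorn \cite{Le15} gave a version with cyclic phases, and their stability theorem lets the arrival rates move arbitrarily inside the stability region. However, cars in their model turn with constant probabilities. They point out that real load is generated by origin-destination (O-D) demand, and that constant turning probabilities are only an approximation when this demand is non-stationary. Fixed routing probabilities are still listed among the basic assumptions of the theory in the recent review \cite{Asif26}; see also \cite{Levin23}.

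Two cases are understood when cars follow routes. The first is constant demand. There Bramson, D'Auria and Walton \cite{BDW17} proved that the Proportional Scheduler attains the whole stability region with first-in first-out (FIFO) queues. The second is the case in which a queue may be reordered, as in a packet router. There several priority rules are stable at every load below one, even for adversarial demand \cite{Bor01,And01}. Road traffic falls under neither case, since its demand varies and a signal cannot choose which car in a lane goes first.

For FIFO queues with varying demand, the closest results come from adversarial queueing theory and concern the \emph{work-conserving} rule, which serves every non-empty queue. This rule can be unstable below capacity \cite{And01}, at every load above $1/2$ \cite{LPR04}, and in fact at arbitrarily low loads \cite{BGL05,KMS03}. It is stable at loads below $1/(d+1)$, where $d$ is the length of the longest route \cite{LPR04}. These results leave open what control can achieve. Signals may hold cars at red, and deliberate holding is a standard way to stabilize packet flows with fixed, known rates \cite{Gol91,LeB18}.

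We answer the question with two matching results. As in \cite{Le15}, queues have unlimited storage and new cars join the in-roads directly.

The first result is that above half of capacity there may be no stable control at all. For every $\rho>1/2$ we construct one square grid and one demand of load at most $\rho$ that defeat every sequence of signal settings. Thus maximum stability does not extend to non-stationary O-D demand, for BackPressure or for any other policy. Centralization, knowledge of every driver's route and perfect forecasts do not help.

The second result is that below half of capacity stable control always exists, provided that in-roads can be held at red individually, arrivals are bounded and independent over time, and the demand does not react to the signals. The policy observes only queue lengths, and its guaranteed load does not depend on the size of the network or the length of the routes. It is randomized, needs network-wide coordination and uses long red periods. Its purpose is to locate the threshold, and we do not propose it for deployment.

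Three ingredients come from earlier work. A path on which one-road trips slow down a passing platoon is the gadget of Lotker, Patt-Shamir and Ros\'en \cite{LPR04}. We observe that it works under any control, and we make it travel around a ring so that a controller cannot wait for it to end. Moving all cars one road per round is a variant of stop-and-go queueing \cite{Gol91}. The fact that a bounded sequence looks stationary at a randomly chosen time scale has been used in prediction and online learning \cite{Dru13,FKT17}.

Section~\ref{sec:model} describes the model and the policy, and Section~\ref{sec:math} states the results. Section~\ref{sec:example} constructs the unstable network, and Section~\ref{sec:concl} concludes. The proofs are in the two appendices.

\section{Signal Control with Time-Varying O-D Demand}\label{sec:model}

\subsection{Notation and Network Description}

A network has a finite set of junctions $\mJ$ and a set of in-roads $\mI=\{1,\dots,n\}$, each belonging to one junction. We write $ii'\in\mL$ if a car leaving in-road $i$ may next join in-road $i'$. A \emph{route} is a sequence $r=(r_1,\dots,r_{|r|})$ of distinct in-roads with $r_hr_{h+1}\in\mL$ for each $h<|r|$. A route may pass a junction more than once, on different in-roads. Let $\mR$ be the set of all routes and let $\mathbf 1_r\in\{0,1\}^n$ be the indicator of the in-roads of $r$.

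Time is divided into slots $t=0,1,2,\dots$. For each junction $j$, a finite set $\mS_j$ of non-negative integer vectors lists the numbers of cars that its in-roads can discharge together in one slot. A \emph{schedule} is an element of $\mS=\prod_{j\in\mJ}\mS_j\subset\bZ_+^n$. We assume that $\mS$ contains every unit vector, and that $\sigma'\in\mS$ whenever $\sigma'\in\bZ_+^n$ and $\sigma'\le\sigma\in\mS$. In other words, each in-road can be served and each can be held at red individually.

For $x\in\bR_+^n$, the time needed to discharge $x_i$ cars from each in-road $i$ is measured by
\begin{equation}\label{gauge}
\|x\|=\min\Big\{\sum_{\sigma\in\mS}z_\sigma:\ z\ge0,\ \sum_{\sigma\in\mS}z_\sigma\sigma\ge x\Big\}.
\end{equation}
This function is monotone, homogeneous and subadditive, and $\|x\|\le\sum_ix_i$. The linear program has an optimal solution with at most $n$ non-zero variables. Rounding these up shows that an integer vector $x$ of waiting cars can be discharged exactly in $\lfloor\|x\|\rfloor+n$ slots.

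\subsection{Queue Dynamics Model}

Each in-road is a FIFO queue with unlimited storage. Let $Q_i(t)$ be its length at the start of slot $t$, and put $Q^\Sigma(t)=\sum_iQ_i(t)$. In slot $t$ a schedule $S(t)\le Q(t)$ is chosen, and the first $S_i(t)$ cars leave in-road $i$. Each of them joins the next in-road of its route, or leaves the network if there is none. In the same slot $A_r(t)$ new cars with route $r$ join in-road $r_1$. Cars that join an in-road in the same slot may do so in any order.

The vectors $A(t)=(A_r(t):r\in\mR)$ are independent over time and independent of any random choices of the policy, and $\sum_rA_r(t)\le a_{\max}$. The \emph{demand} is the deterministic sequence $a(t)=\bE A(t)$. At most
\[
\nu=a_{\max}+\max_{\sigma\in\mS}\sum_i\sigma_i
\]
cars join in-roads in any one slot.

\subsection{Sequential Clearing Control Policy}\label{sec:policy}

The policy clears one in-road $k$ at a time. In-roads that have been cleared are kept flowing, and those not yet reached are held at red. New cars reach $k$ while it is being cleared, so the policy records their timing and later releases them in the same pattern, slightly faster. The flowing in-roads then carry the current demand together with one accelerated copy of an earlier demand. These fit together when the load is below $1/2$.

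The parameters are numbers $\theta,\gamma,\kappa\in(0,1)$, an integer $\Gamma\ge1$ and a time scale $\Lambda$. We write $\Lambda_g=\theta^g\Lambda$. Their values are fixed in \ref{apx:stab}.

At any time in-roads $1,\dots,k-1$ are \emph{open} and in-roads $k,\dots,n$ are \emph{closed}, where $1\le k\le n+1$. A car is \emph{mobile} if it is on an open in-road, or if it has been \emph{released} on in-road $k$ and has not yet left it. A car that joins a closed in-road is no longer mobile. Cars are moved only in \emph{sweeps}. A sweep that starts with $x_i$ mobile cars on each in-road $i$ lasts $\lfloor\|x\|\rfloor+n$ slots and discharges exactly those cars, once each.

The queue of each closed in-road is divided into one or more \emph{groups} of consecutive cars, which may be empty. A group is either \emph{raw} or \emph{recorded}, and has a \emph{grade} in $\{0,\dots,\Gamma\}$. To \emph{cut} $x$ consecutive cars at grade $g$ means to divide them into $\max\{1,\lceil x/(\gamma\Lambda_g)\rceil\}$ raw groups of grade $g$, each with at most $\gamma\Lambda_g$ cars. The policy repeats the following \emph{step}.

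\begin{enumerate}
\item If $k=n+1$ or $Q_k\le\gamma\Lambda$, the step is an \emph{opening step} and lasts $\Lambda$ slots. If $k\le n$, begin by opening in-road $k$, discarding its groups and increasing $k$ by one.

\item Otherwise the step is a \emph{release step}. If the front group of in-road $k$ has grade $\Gamma$, first cut that whole queue afresh at grade $0$. Let $g<\Gamma$ be the grade of the front group. The step lasts $\Lambda_g$ slots, numbered from $0$. The front group is dissolved and its cars are released as follows.
\begin{itemize}
\item If it is raw, its $l$th car is released in slot $\lfloor(l-1)\theta/\gamma\rfloor$.
\item If it is recorded, a car that joined it in slot $u$ of the step that recorded it is released in slot $\lfloor\theta^2u\rfloor$.
\end{itemize}
The cars that join in-road $k$ during the step form a recorded group of grade $g+1$.

\item During either kind of step, sweeps run back to back, and the last is abandoned when the step ends. At each closed in-road that made no release, the cars that joined during the step are cut at grade $\min\{g'+1,\Gamma\}$, where $g'$ is the grade of its front group.

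\item The step \emph{fails} if at its end the open in-roads hold more than $\kappa\Lambda$ cars in total, or a released car is still on in-road $k$. In that case, cut any such released cars at grade $g$, close every open in-road and cut its queue at grade $0$, and set $k=1$.
\end{enumerate}

Cars are released in queue order, so mobile cars are always at the fronts of their queues. All releases in a step occur before time $\theta\Lambda_g$.

The steps are run in \emph{epochs}. There are integers $H$ and $L_1<\dots<L_N$, each dividing the next, and a constant $c_*$. An epoch that starts with $Q$ cars in the network lasts $T$ slots, where $T$ is the least multiple of $L_N$ with $T\ge c_*(Q+L_N)$. At its start the policy draws $s$ uniformly from $\{1,\dots,N\}$ and sets $\Lambda=L_s/H$. It closes all in-roads, cuts each queue at grade $0$, and then runs steps until the epoch ends, abandoning any unfinished step.

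The number of cars joining an in-road in a slot can be read from its queue length and its discharges. The policy therefore needs no information about routes, turning fractions or arrival rates.

\section{Mathematical Results - The Half-Capacity Threshold}\label{sec:math}

\subsection{Load and Queueing Stability}

The load of a vector of route rates $b\in\bR_+^{\mR}$ is
\[
\load(b)=\Big\|\sum_{r\in\mR}b_r\mathbf 1_r\Big\|.
\]
This is the degree of saturation of the busiest junction under its best green splits. The set $\{b:\load(b)<1\}$ is the usual stability region, and \cite{BDW17} attains all of it for i.i.d.\ arrivals. We say that a demand has \emph{load at most $\rho$} if $\load(a(t))\le\rho$ for all $t$. Following \cite{Var13,Le15}, a policy is \emph{stable} if
\[
\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\bE\,Q^\Sigma(t)<\infty .
\]

\subsection{Main Theoretical Results}

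A \emph{two-phase grid} is a finite square grid of two-way streets with one in-road per street segment and direction. In each slot a junction serves either its north and south in-roads or its east and west in-roads, discharging at most one car from each.

\begin{theorem}\label{thm:unstable}
Let $0<\alpha\le\rho<1$ with $\rho+\alpha>1$, and let $0<\beta<1$. There are a two-phase grid, a demand of load at most $\rho$ with independent Bernoulli arrivals, and constants $\eta>0$ and $t_0$ with the following properties. The external arrival rate at each in-road is always at most $\alpha$. With probability at least $1-\beta$ the arrivals are such that
\[
Q^\Sigma(t)\ge2\eta t\qquad\text{for all }t\ge t_0,
\]
for every initial state and every sequence of schedules.
\end{theorem}

The schedules may be chosen after all arrivals have been seen, so no policy is stable. Taking $\alpha=\rho$ covers every load above $1/2$. Taking $\alpha$ small shows that full capacity cannot be guaranteed however few trips start on each in-road. The demand changes only $O(\log t)$ times up to time $t$, so the effect is not caused by rapid fluctuation.

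\begin{theorem}\label{thm:stable}
Fix a network as in Section~\ref{sec:model}, a bound $a_{\max}$, a load $0<\rho<1/2$ and an integer $w\ge1$. There are parameters for the Sequential Clearing policy and a constant $\bar Q$ such that
\[
\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\bE\,Q^\Sigma(t)\le\bar Q
\]
for every finite initial state and every demand whose average over each interval of at least $w$ slots has load at most $\rho$. In particular this holds for every demand of load at most $\rho$.
\end{theorem}

The theorems are proved in \ref{apx:unstab} and \ref{apx:stab}. Together they determine the threshold.

\begin{corollary}
Let $\rho^*$ be the supremum of the loads $\rho$ such that, in the model of Section~\ref{sec:model}, every network with every demand of load at most $\rho$ has a stable policy. Then $\rho^*=1/2$. The value is the same for policies that know all routes and all future arrivals, and for randomized policies that observe only the history of the queue lengths.
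\end{corollary}

The same threshold holds in the adversarial queueing model of \cite{Bor01,And01} with FIFO queues, when idling and randomization are allowed, stability is in the mean, and the injections are fixed in advance. In one direction, Theorem~\ref{thm:stable} allows deterministic arrivals, and bounded bursts are absorbed by raising $\rho$ slightly and taking $w$ large. In the other, the proof of Theorem~\ref{thm:unstable} uses only that arrival counts stay close to their means. It therefore applies to the deterministic arrivals obtained by rounding down the cumulative demand of each route.

\section{Unstable Network - Layout and Demand Design}\label{sec:example}

\subsection{Parameter Settings}

Put $\epsilon=\rho+\alpha-1$ and choose an integer $R\ge32$ with
\begin{equation}\label{Rchoice}
\epsilon R\ge16,\qquad\alpha^R\le1/R,\qquad\rho+1/R\le1 .
\end{equation}
Since $\epsilon<\alpha$ and $\epsilon\le2\rho-1$, we also have $\rho/R\le\alpha$ and $\rho-1/R\ge1/2$. Set $B=16R^{R+1}$ and $\eta=4/B$. Let $s_0$ be the least integer with $(1+\eta/2)^{s_0}\ge R$, and set $K=4Rs_0$ and $M=RK$.

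Time is divided into \emph{periods} $p=0,1,\dots$. \emph{Stage} $s$ consists of the $R$ periods $sR,\dots,sR+R-1$, each of length $D_s$. Here $D_0=\lceil6R^7/(\eta\beta)\rceil$ and $D_{s+1}=\lfloor(1+\eta)D_s\rfloor$, so that
\begin{equation}\label{Dgrowth}
(1+\eta/2)D_s\le D_{s+1}\le(1+\eta)D_s .
\end{equation}
Let $t_0$ be the time at which stage $s_0$ starts, and let $m=t_0$.

\subsection{Network}

The traffic uses a directed ring of $M$ \emph{sections}, indexed modulo $M$. Section $b$ consists of a path from hub $b-1$ to hub $b$, called its \emph{spine}, followed by a \emph{loop} of $4m$ in-roads from hub $b$ back to hub $b$. The last in-road of the spine is \emph{gate} $b$. A car leaving a gate either enters the loop or omits it and turns onto the next spine.

To draw this in a grid, put hub $b$ at $(2mb,-2mb)$ for $0\le b<M$. For $b\ge1$, spine $b$ runs $2m$ streets south and then $2m$ streets east. Spine $0$ leaves hub $M-1$ one street to the south, runs west to abscissa $-1$, north to ordinate $0$, and one street east. Loop $b$ runs clockwise around the square of side $m$ whose south-west corner is hub $b$.

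Each hub has two used in-roads, from the west and from the east, and every other junction has at most one. Hence all used in-roads can discharge one car in the same slot.

\subsection{Demand}

In period $p$, the $R$ loops with $b\equiv p\pmod K$ are \emph{busy}. The following streams of cars are active.
\begin{itemize}
\item \emph{Local cars.} Each of the first $R$ in-roads of each busy loop receives cars at rate $\alpha$ whose route is that in-road alone.
\item \emph{Through cars.} For $i=0,\dots,R-1$, stream $i$ has rate $\rho/R$. Its cars start at the beginning of section $iK+p+K/2$ and travel through all $M$ sections once. They omit exactly those loops that are busy in period $p$.
\end{itemize}
The active routes through any in-road have total rate at most $\rho$, so the load is at most $\rho$. No in-road has external arrival rate above $\alpha$.

Informally, the busy loops are $R$ bottlenecks that advance by one section per period. A car from an earlier period has to drive through the loops that are busy now, and local cars restrict this flow to about $1-\alpha<\rho$ under any control. A car from the current period could omit those loops, but it is held up behind the earlier cars until its own period has passed. The backlog thus renews itself. The periods lengthen slowly, so that only a negligible share of the cars can wait until a bottleneck has moved beyond their destination.

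\section{Conclusion}\label{sec:concl}

We have shown that, with FIFO in-roads on which trips may start and with time-varying O-D demand, signal control can guarantee every load below one half and no load above it. Replacing routes by turning probabilities therefore affects the existence of a stable control, as well as the performance of particular policies. Since the obstruction survives perfect information, a larger guarantee over all networks and demands needs a means other than signal timing, such as overtaking, rerouting, or holding cars before they join shared roads. In particular, Theorem~\ref{thm:unstable} does not cover networks in which every origin has its own signalled entry road, as in \cite{Var13}.

The threshold is a worst case. Our grid is very large and its routes are far from shortest paths, and the bound $\bar Q$ is very large too. We leave open the load $\rho=1/2$ itself, the threshold of a given network, and whether every load below one half can be attained by a decentralized policy with short red times.

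\appendix

\section{Proof of the instability result}\label{apx:unstab}

\subsection{Definitions}

Let $\mE$ be the following event: in every period, of length $D$ say, the number of arrivals of each active stream in each interval of slots within the period differs from its mean by at most $D/R^2$. By Kolmogorov's inequality, one stream violates this in one period with probability at most $R^4/D$. A stage has $R$ periods, each with at most $2R^2$ streams. So by \eqref{Dgrowth},
\[
1-\bP(\mE)\le2R^7\sum_{s\ge0}\frac1{D_s}\le\frac{6R^7}{\eta D_0}\le\beta .
\]
From now on fix arrivals in $\mE$, an initial state and a sequence of schedules. The only property of the schedules that we use is that an in-road discharges at most one car per slot. Cars present initially are not counted as through cars. The number of through cars born in a period of length $D$ lies between $(\rho-1/R)D$ and $D$.

Index sections by integers, with $b$ and $b+M$ denoting the same section. A through car born on stream $i$ in period $q$ travels through sections $o,\dots,o+M-1$, where $o=iK+q+K/2$. Its \emph{walls} are the integers $j=i+1,\dots,i+R$, and in period $p$ wall $j$ stands at section $jK+p$. For $q\le p\le q+K/4$ all these sections lie on the car's route.

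The car \emph{clears} wall $j$ at the end of the first period $p\ge q$ by whose end it has left section $jK+p$. At the end of period $q+K/4$ the car is \emph{retired}, which means that all its remaining walls are counted as cleared. Retirement is only a counting device. At any time the cleared walls of a car form an initial segment of its walls.

The \emph{class} of a wall is its residue modulo $R$, so each car has one wall of each class. At the boundaries between periods define, for $j$ modulo $R$,
\begin{align*}
W_j&=\text{number of through cars whose wall of class $j$ is not cleared},\\
C_j&=\text{number of through cars whose first uncleared wall has class $j$},
\end{align*}
and $C=\sum_jC_j$. All these cars are in the network. If a car's wall of class $j$ is uncleared and is not its first uncleared wall, then its wall of class $j-1$ is uncleared too. Hence
\begin{equation}\label{WC}
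W_j\le W_{j-1}+C_j\qquad\text{and}\qquad W_j\le C .
\end{equation}
Our Lyapunov function is
\[
\Phi=\max_jY_j,\qquad Y_j=W_j+\sum_{l=0}^{R-1}R^{-l-1}C_{j-l}.
\]

\subsection{Lemmas}

The first lemma bounds the flow across a wall. The second shows that a large backlog keeps new cars from using their shortcut, and the third finds such a backlog at the wall that attains $\Phi$.

\begin{lemma}\label{lem:wall}
Let period $p$ have length $D$. Among the cars that clear a wall of class $j$ at its end,
\begin{enumerate}
\item[(a)] at most $D/R$ do so by retirement;
\item[(b)] at most $D$ do so otherwise;
\item[(c)] at most $(1-\alpha+3/R)D$ of those in (b) were born before period $p$.
\end{enumerate}
In particular, at most $2D$ cars cease to be counted in $C_j$ in the period.
\end{lemma}

\begin{proof}
The cars in (a) were born in a single period $s_0$ stages earlier. By \eqref{Dgrowth} and the choice of $s_0$, that period has length at most $D/R$.

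A car in (b) either was born in period $p$ before section $jK+p$, or had not left section $jK+p-1$ at the end of period $p-1$. In both cases it crosses the whole of section $jK+p$ during period $p$. It is discharged from the gate of that section, which proves (b).

Suppose there are $X\ge1$ cars in (c). Each was born in a period $q$ with $0<p-q<K$, so it does not omit loop $jK+p$. These cars pass through the loop during period $p$ in a fixed order. Let $U_0$ be the time between the discharges of the first and the last of them from the gate. Let $U_h$ be the corresponding time for the $h$th in-road of the loop, for $1\le h\le R$.

On $\mE$, at least $\alpha(U_{h-1}-1)-D/R^2$ local cars join that in-road strictly after the first of the $X$ cars and strictly before the last. By FIFO they are also discharged between the two. Therefore
\[
U_h\ge X-2-D/R^2+\alpha U_{h-1}.
\]
Iterating from $U_0\ge0$ gives
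\[
D\ge U_R\ge\big(X-2-D/R^2\big)\frac{1-\alpha^R}{1-\alpha}.
\]
By \eqref{Rchoice}, $(1-\alpha)/(1-\alpha^R)\le1-\alpha+2/R$. Also $2+D/R^2\le D/R$, because $D\ge4R$. This proves (c).
\end{proof}

Call period $p$ \emph{leaky} for class $j$ if, at its end, some car born in period $p$ clears a wall of class $j$ that is not its first wall.

\begin{lemma}\label{lem:block}
If $C_j>8RD_s$ at the start of stage $s$, then at most one period of that stage is leaky for class $j$.
\end{lemma}

\begin{proof}
Write $D=D_s$. Let $p$ be a leaky period of the stage, witnessed by a car $y$, and put $v=jK+p$. We shift the section indices of each car by a multiple of $M$ so that its wall of class $j$ is the integer $j$. We claim that
\begin{equation}\label{claim}
\parbox{0.8\textwidth}{at the start of period $p$, at most $2D$ of the cars counted in $C_j$ are outside loop $v-K$.}
\end{equation}

Since $j$ is not its first wall, $y$ starts at or before section $v-3K/2$. During period $p$ it therefore crosses every in-road of sections $v-3K/2,\dots,v$, except those of loops $v-K$ and $v$.

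Let $x$ be a car counted in $C_j$ at the start of period $p$. It is not retired, so it was born in a period $q\ge p-K/4$ and its route includes section $v$. It has not left section $v-1$. Either it has cleared wall $j-1$, or it started at section $(j-1)K+q+K/2$. In both cases it is beyond section $(j-1)K+q\ge v-5K/4$.

Suppose $x$ is not in loop $v-K$. Follow its remaining route as far as the first of the gates $v-K$ and $v$ that it meets. This sequence of in-roads is a subsequence of those crossed by $y$, and $x$ is on the first of them before $y$ is born. If $x$ joins one of these in-roads in an earlier slot than $y$, then it leaves in an earlier slot than $y$, and so it joins the next one in an earlier slot than $y$. By induction, $x$ is discharged from gate $v-K$ or gate $v$ during period $p$. The two gates discharge at most $2D$ cars in the period, which proves \eqref{claim}.

Now suppose that $p<p'$ are both leaky periods of the stage. By Lemma~\ref{lem:wall}, $C_j>6RD$ at the start of period $p$. By \eqref{claim}, more than $6RD-2D$ of these cars are in loop $(j-1)K+p$. Before period $p'$ starts, at most $RD$ of them leave that loop and at most $RD$ are retired. So more than $2D$ are still in that loop and still counted in $C_j$. As loop $(j-1)K+p'$ is a different loop, this contradicts \eqref{claim} for $p'$.
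\end{proof}

\begin{lemma}\label{lem:argmax}
If $Y_j=\Phi$, then $\Phi\le2R^RC_j$.
\end{lemma}

\begin{proof}
By \eqref{WC},
\begin{align*}
0\ge Y_{j-1}-Y_j&\ge-(1+R^{-1})C_j+(1-R^{-1})\sum_{l=1}^{R-1}R^{-l}C_{j-l}\\
&\ge-(1+R^{-1})C_j+(1-R^{-1})R^{1-R}(C-C_j).
\end{align*}
Thus $C\le(1+2R^{R-1})C_j\le R^RC_j$. By \eqref{WC} again, $Y_j\le2C$.
\end{proof}

\subsection{Formal proof of Theorem \ref{thm:unstable}}

\begin{proof}
Let $\Phi_s$ be the value of $\Phi$ at the start of stage $s$. We prove by induction that
\begin{equation}\label{induct}
\Phi_s>BD_s\qquad\text{for all }s\ge s_0 .
\end{equation}

A through car does not omit the loop of its first section, and this loop has $4m>t_0$ in-roads. So by time $t_0$ no through car has left its first section. None has been retired either. Each $W_j$ thus counts all through cars born so far, and by \eqref{Dgrowth},
\[
\Phi_{s_0}\ge\frac R2\sum_{s<s_0}D_s\ge\frac R2\cdot\frac{D_{s_0}-D_0}{\eta}\ge\frac{RD_{s_0}}{4\eta}=\frac R{16}BD_{s_0}>BD_{s_0}.
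\]

Assume \eqref{induct} for $s$, write $D=D_s$, and let $j$ attain the maximum in $\Phi_s$. Lemma~\ref{lem:argmax} gives $C_j>8RD$. During the stage, births add at least $(\rho R-1)D$ to $W_j$. The cars removed from $W_j$ are of four kinds.
\begin{itemize}
\item Retired cars. There are at most $D$, by Lemma~\ref{lem:wall}(a).
\item Other cars that clear the wall after their period of birth. There are at most $((1-\alpha)R+3)D$, by Lemma~\ref{lem:wall}(c).
\item Cars that clear it in their period of birth, as their first wall. These come from one stream in each period, so there are at most $R(\rho/R+1/R^2)D\le D$.
\item Other cars that clear it in their period of birth. There are at most $D$, by Lemmas~\ref{lem:block} and~\ref{lem:wall}(b).
\end{itemize}
Hence $W_j$ increases by at least $(\epsilon R-7)D\ge8D$. Each $C_l$ falls by at most $2RD$, so the sum in $Y_j$ falls by at most $2RD/(R-1)\le4D$. Therefore
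\[
\Phi_{s+1}\ge\Phi_s+4D>B(1+\eta)D\ge BD_{s+1},
\]
which proves \eqref{induct}.

Of the more than $8RD_s$ cars counted in $C_j$ at the start of stage $s$, more than $6RD_s$ are still counted at its end. These cars are in the network throughout the stage. By \eqref{Dgrowth}, the stage ends by time $RD_s(1+2/\eta)\le3RD_s/\eta$. So $Q^\Sigma(t)\ge2\eta t$ throughout every stage $s\ge s_0$.
\end{proof}

\section{Proof of the stability result}\label{apx:stab}

The notation of Section~\ref{sec:example} and \ref{apx:unstab} is not used here.

\subsection{Definitions}

The \emph{type} of a car is the remaining part of its route, including its current in-road. This is again an element of $\mR$. A \emph{stream} is a set of cars, each with a slot and a type. It is \emph{$(\lambda,e)$-smooth} if there is a vector $b\in\bR_+^{\mR}$ with $\load(b)\le\lambda$ such that any $u$ consecutive slots contain at most $b_ru+e$ cars of type $r$, for all $u$ and $r$.

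Smoothness passes to subsets, and both parameters add under unions. If $\load(b)\le1$, then $\sum_rb_r\le\nu$ by \eqref{gauge}.

Fix a rational $\theta\in(0,1)$ with
\[
\lambda:=\rho+\rho/\theta^2<1 .
\]
This is the only place where $\rho<1/2$ is used.

\subsection{Lemmas on sweeps and time scales}

\begin{lemma}\label{lem:sweep}
There is a constant $c\ge1$, depending only on the network, $\nu$ and $\lambda$, with the following property. Let sweeps run back to back from time $0$, when $Z$ cars are mobile. Suppose that the cars that become mobile later form a $(\lambda,e)$-smooth stream, where $e\ge1$. Then
\begin{enumerate}
\item[(a)] $c(Z+e)$ bounds the length of each sweep, the time for which any car stays mobile, and the number of mobile cars at any time;
\item[(b)] from time $c(Z+e)$ on, at most $ce$ cars are mobile.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_f$ be the length of sweep $f\ge1$, and put $T_f=0$ for $f\le0$. A mobile car moves once in each sweep after it becomes mobile, and so it takes part in at most $n$ sweeps. In particular the initial cars take part only if $f\le n$. Any other car in sweep $f$ became mobile with some type $r$ during sweep $f-h$, where $1\le h\le|r|$, and is now on in-road $r_h$. For given $r$ and $h$ there are at most $b_rT_{f-h}+e$ such cars. The properties of $\|\cdot\|$ now give
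\[
T_f\le\lambda\max_{1\le h\le n}T_{f-h}+c'e+Z\,\mathbb I[f\le n],\qquad c'=n|\mR|+n .
\]
By induction on $f$,
\[
T_f\le\frac{c'e+Z\lambda^{\lceil f/n\rceil-1}}{1-\lambda}.
\]
A car stays mobile during at most $n+1$ consecutive sweeps, and at most $\nu u+|\mR|e$ cars become mobile in $u$ slots. This gives (a).

Let $f_0$ be the number of indices $f\ge1$ with $Z\lambda^{\lceil f/n\rceil-1}>e$. The first $f_0$ sweeps have total length at most $(c'+1)nZ/(1-\lambda)^2$, and each later sweep has length at most $(c'+1)e/(1-\lambda)$. A car that is mobile during sweep $f>f_0+n$ became mobile during one of the sweeps $f-n,\dots,f$, all of which are of the later kind. This gives (b).
\end{proof}

For a block $J$ of consecutive slots, let $\bar a^J$ be the average of $a(t)$ over $J$. Define
\[
\Delta(J)=\max_{r\in\mR}\ \max_{I\subset J}\Big|\sum_{t\in I}\big(A_r(t)-\bar a^J_r\big)\Big|,
\]
where $I$ ranges over intervals. The next lemma is a form of the random scale argument of \cite{Dru13,FKT17}.

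\begin{lemma}\label{lem:scale}
For every $\xi>0$ there are integers $\mu\ge2$ and $N\ge1$ with the following property. Let $L_0$ be a positive integer, let $L_s=\mu^sL_0$, and fix an interval of $T$ slots, where $L_N$ divides $T$. Draw $s$ uniformly from $\{1,\dots,N\}$, independently of the arrivals, and divide the interval into blocks $J$ of length $L_s$. Then for every demand,
\[
\bE\sum_J\Delta(J)\le\xi T .
\]
\end{lemma}

\begin{proof}
Fix a route $r$. For $0\le s\le N$, let $f_s(t)$ be the average of $a_r$ over the block of length $L_s$ that contains $t$. The partitions are nested, so the differences $f_{s-1}-f_s$ are orthogonal. Their squared Euclidean norms thus sum to at most $a_{\max}^2T$, and the Cauchy--Schwarz inequality gives
\[
\frac1N\sum_{s=1}^N\sum_t|f_{s-1}(t)-f_s(t)|\le\frac{a_{\max}T}{\sqrt N}.
\]
An interval $I$ in a block $J$ of length $L_s$ consists of whole blocks of length $L_{s-1}$ and at most two shorter pieces. Hence
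\[
\Big|\sum_{t\in I}\big(a_r(t)-\bar a^J_r\big)\Big|\le\sum_{t\in J}|f_{s-1}(t)-f_s(t)|+2a_{\max}L_{s-1}.
\]
By Doob's inequality, $\bE\max_{I\subset J}|\sum_{t\in I}(A_r(t)-a_r(t))|\le4a_{\max}\sqrt{L_s}$. Summing over blocks and routes and averaging over $s$, we obtain
\[
\bE\sum_J\Delta(J)\le|\mR|\,a_{\max}T\Big(\frac1{\sqrt N}+\frac2\mu+\frac4{\sqrt\mu}\Big).
\]
It remains to take $N$ and $\mu$ large.
\end{proof}

\subsection{Lemmas on steps}

With $c$ from Lemma~\ref{lem:sweep}, put
\[
c_0=c(c+\nu+2),\qquad c_1=c+|\mR|+\nu c_0 .
\]
Choose in turn a rational $\gamma>0$, an integer $\Gamma\ge1$ and a rational $\delta>0$ such that
\begin{gather}
n|\mR|\gamma/\theta\le\rho,\qquad c\gamma\le1/2,\qquad\nu\theta^{\Gamma-1}\le\gamma/2,\label{par1}\\
c(c+1)\delta\le1/2,\qquad(2c+1)c_0c_1^\Gamma\delta\le(1-\theta)\theta^\Gamma,\label{par2}
\end{gather}
and set $\kappa=c\delta$. Fix an integer $\Lambda_*$ such that $\delta\Lambda$, $\Lambda_g$ and $\gamma\Lambda_g$, for $0\le g\le\Gamma$, are positive integers whenever $\Lambda$ is a positive multiple of $\Lambda_*$. Only such $\Lambda$ will be used.

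Call a completed step \emph{rough} if the external arrivals during it are not $(\rho,\delta\Lambda)$-smooth. Call it \emph{good} if it is not rough and it is an opening step, or releases a raw group, or releases a group recorded in a good step.

\begin{lemma}\label{lem:good}
A good step does not fail. Consequently, the number of failed steps in an epoch is at most $\Gamma$ times the number of rough steps.
\end{lemma}

\begin{proof}
Every step begins with at most $\kappa\Lambda$ cars on the in-roads that were already open. In a good opening step, Lemma~\ref{lem:sweep} applies with $Z\le(\kappa+\gamma)\Lambda$ and $e=\delta\Lambda$. By \eqref{par1} and \eqref{par2}, $c(Z+e)\le\Lambda$. So at most $c\delta\Lambda=\kappa\Lambda$ cars are mobile at the end, and the step does not fail.

Put $e_g=c_1^g\delta\Lambda$. We show by induction over the steps that a good release step of grade $g$ does not fail, and that the cars joining in-road $k$ during it form a $(\rho,e_{g+1})$-smooth stream.

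If the released group is raw, at most $\gamma u/\theta+1$ cars are released in any $u$ consecutive slots. Taking $b_r=\gamma/\theta$ for all $r$ and using \eqref{par1}, the releases are $(\rho,1)$-smooth. If the group is recorded, its cars joined in a $(\rho,e_g)$-smooth stream by induction. The cars released in $u$ consecutive slots joined in at most $u/\theta^2+1$ consecutive slots, so the releases are $(\rho/\theta^2,e_g+\nu)$-smooth.

In either case, the cars that become mobile during the step form a $(\lambda,(\nu+2)e_g)$-smooth stream, and at most $ce_g$ cars are mobile at its start. So the three quantities in Lemma~\ref{lem:sweep}(a) are at most
\[
d=c_0e_g .
\]

All releases occur before time $\theta\Lambda_g$, so no released car is mobile after time $\theta\Lambda_g+d$. Some sweep starts between these two times, with at most $d$ mobile cars. From then on only external arrivals become mobile. Apply Lemma~\ref{lem:sweep}(b) from the start of this sweep, with $e=\delta\Lambda\le d$. It shows that at most $\kappa\Lambda$ cars are mobile from time $\theta\Lambda_g+(2c+1)d$ on. This time is at most $\Lambda_g$ by \eqref{par2}, so the step does not fail.

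A released car never returns to in-road $k$, because routes do not repeat in-roads. So a car that joins $k$ during the step either was mobile at its start, or arrived externally during the step and at most $d$ slots before joining. Let $b$ be the vector in the smoothness of the external arrivals. For a type $r'$ that starts at $k$, let $b'_{r'}$ be the sum of $b_r$ over the routes $r$ whose part from $k$ onwards is $r'$. Put $b'_{r'}=0$ for the other types. Then $\load(b')\le\load(b)\le\rho$. The number of cars of type $r'$ that join $k$ in $u$ consecutive slots is at most
\[
\kappa\Lambda+b'_{r'}(u+d)+|\mR|\delta\Lambda\le b'_{r'}u+(c+\nu c_0+|\mR|)e_g=b'_{r'}u+e_{g+1}.
\]
This completes the induction.

For the last assertion, link each release step to the step, if any, that releases the group it recorded. Grades increase by one along these links, so they form disjoint chains of at most $\Gamma$ steps. A step that is not good is rough or comes after a rough step in its chain.
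\end{proof}

\begin{lemma}\label{lem:potential}
There are constants $c_*,c_2\ge1$, independent of $\Lambda$, with the following property. Suppose an epoch starts with $Q$ cars, and that at least $c_*(Q/\Lambda+1)$ of its steps have been completed, of which $F$ have failed. Then at the end of the last of these steps there are at most $\nu\Lambda(1+c_2F)$ cars in the network.
\end{lemma}

\begin{proof}
Every group has at most $\nu\Lambda$ cars. A group of grade $\Gamma$ has at most $\nu\Lambda_{\Gamma-1}\le\gamma\Lambda/2$ cars. All operations of the policy preserve the following property: the grades in a closed queue are non-decreasing from front to back, and exceed the front grade by at most one.

Give a group of grade $g$ the weight $3\Gamma-g$. Let $V_i$ be the total weight on in-road $i$, with $V_i=0$ if $i$ is open. When item 2 of the policy cuts a queue afresh, all its $P$ groups have grade $\Gamma$. Also $P\ge3$, since the queue holds more than $\gamma\Lambda$ cars. The cut produces at most $\lceil P/2\rceil\le2P/3$ groups, each of weight $3\Gamma$ in place of $2\Gamma$. So it does not increase the weight.

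Every cut in items 3 and 4 involves at most $(\nu+2)\Lambda$ cars. It therefore creates at most $G=\lceil(\nu+2)/(\gamma\theta^\Gamma)\rceil$ groups. Put $\Omega=3\Gamma G+1$ and
\[
V=\sum_{i=1}^n\Omega^{n-i}V_i .
\]

Consider a step that starts with $k\le n$. Items 1 to 3 reduce $V_k$ by at least one: either its groups are discarded, or a group of grade $g$ is replaced by one of grade $g+1$. They increase each $V_i$ with $i>k$ by at most $\Omega-1$. So they reduce $V$ by at least
\[
\Omega^{n-k}-(\Omega-1)\sum_{i>k}\Omega^{n-i}=1 .
\]
If $k=n+1$, they leave $V=0$. A failure then adds at most $c_2=n\Omega^{n}$. Thus each step replaces $V$ by at most $(V-1)^++c_2\,\mathbb I[\text{the step fails}]$.

At the start of the epoch, $V\le3\Gamma\Omega^n(Q/(\gamma\Lambda)+n)\le c_*(Q/\Lambda+1)$, where $c_*=3\Gamma\Omega^nn/\gamma$. After at least that many steps, $V\le c_2F$. There are then at most $V$ groups, and at most $\kappa\Lambda\le\nu\Lambda$ cars lie outside them.
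\end{proof}

\subsection{Formal proof of Theorem \ref{thm:stable}}

\begin{proof}
Put $c_3=(1+\nu)(c_*+1)$. Choose an integer $H\ge w$, and then $\xi>0$, so that
\begin{equation}\label{par3}
\nu c_2\Gamma\Big(\frac1H+\frac{H\xi}{\delta\theta^\Gamma}\Big)\le\frac1{4c_3}.
\end{equation}
Take $L_1,\dots,L_N$ from Lemma~\ref{lem:scale} with $L_0=H\Lambda_*$, and write $L=L_N$. All parameters of the policy are now fixed.

Condition on the history at the start of an epoch, when there are $Q$ cars. This determines the starting time and the length $T$ of the epoch, and the later arrivals are independent of this history. Let $Q'$ be the number of cars at the end of the epoch. Both $T$ and the number of cars at any time in the epoch, including $Q'$, are at most $c_3(Q+L)$.

Steps last at most $\Lambda$ slots, so at least $T/\Lambda\ge c_*(Q/\Lambda+1)$ steps are completed. At most $\nu\Lambda$ cars arrive after the last of them. If $F$ steps fail, Lemma~\ref{lem:potential} gives
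\begin{equation}\label{Qprime}
Q'\le2\nu L+\nu c_2\Lambda F .
\end{equation}

Divide the epoch into blocks $J$ of length $L_s=H\Lambda\ge w$. By hypothesis, $\load(\bar a^J)\le\rho$. So a step that lies in a block with $\Delta(J)\le\delta\Lambda$ is not rough. At most $T/(H\Lambda)$ steps cross a boundary between blocks. At most $\sum_J\Delta(J)/(\delta\Lambda)$ blocks have $\Delta(J)>\delta\Lambda$, and each contains at most $H\theta^{-\Gamma}$ completed steps. By Lemma~\ref{lem:good},
\[
\Lambda F\le\Gamma\Big(\frac TH+\frac H{\delta\theta^\Gamma}\sum_J\Delta(J)\Big).
\]
By Lemma~\ref{lem:scale}, \eqref{par3} and \eqref{Qprime}, we get $\bE Q'\le2\nu L+T/(4c_3)$.

The left side of \eqref{par3} can be made as small as we wish, and $c_3$ does not depend on $H$ or $\xi$. We take $H$ and $\xi$ so that it is in fact at most $1/(4c_3^2)$. Since $T\le c_3(Q+L)$, the same estimate becomes
\[
\bE Q'\le2\nu L+\frac{Q+L}{4c_3}.
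\]
Using $Q'\le c_3(Q+L)$, we obtain
\[
\bE\,Q'^2\le2\nu c_3L(Q+L)+\tfrac14(Q+L)^2\le\tfrac12Q^2+c_4
\]
for a constant $c_4$ that does not depend on $Q$ or on the demand.

Let $Q^{(l)}$ be the number of cars at the start of epoch $l=0,1,\dots$. The last inequality gives $\limsup_l\bE(Q^{(l)})^2\le2c_4$. The sum of $Q^\Sigma(t)$ over epoch $l$ is at most $c_3^2(Q^{(l)}+L)^2$, and the first $\tau$ slots lie in the first $\tau$ epochs. Therefore
\[
\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\bE\,Q^\Sigma(t)
\le\limsup_{\tau\to\infty}\frac{c_3^2}\tau\sum_{l=0}^{\tau-1}\bE\big(Q^{(l)}+L\big)^2\le c_3^2(4c_4+2L^2),
\]
which is the required bound $\bar Q$. Finally, load is a convex function, so a demand of load at most $\rho$ satisfies the hypothesis on averages.
\end{proof}

\end{document}
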